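# Rumor Source Detection on General Graphs: Universality and Hardness with Many Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On regular trees of degree at least three, a few independent snapshots of a susceptible-infectious (SI) spreading let a fast algorithm find the rumor source reliably. This paper asks how much of that survives on general graphs. We prove that source detection contains hypothesis testing in general. Given two distributions sampled by constant-degree polynomial maps, we build a polynomial-size undirected network with maximum degree three, unit rates and two suspects. A snapshot can be efficiently simulated from one sample with exponentially small error, and a sample can be efficiently decoded from one snapshot with polynomially small error. Consequently, if one-way functions computable in logarithmic depth exist, there are networks on which one snapshot identifies the culprit with high probability, yet no polynomial-time detector noticeably beats a coin toss with any polynomial number of snapshots. We also show that deciding whether one snapshot suffices or $2^{N^c}$ snapshots fail, on a network of $N$ nodes, is at least as hard as the Statistical Difference problem for constant-degree maps.

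**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Network problems; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory, Algorithms

**Keywords:** Rumor spreading, multiple observations, general graphs, statistical-computational gap

## 1. INTRODUCTION

A culprit who spreads many rumors leaves many traces. Wang, Dong, Zhang and Tan [1] showed how valuable these traces are on a regular tree. There the maximum likelihood (ML) detector can be computed by message passing, and for degree at least three its error decays exponentially in the number of independent snapshots. For graphs with cycles they proposed a heuristic. They identified the required number of observations as a key question, and left detectability on general graphs open.

One might expect multiple observations to remove the computational obstacle on general graphs. Even if the likelihood is hard to evaluate, the spreading is easy to simulate. An investigator could collect somewhat more snapshots than the ML detector needs and compare simple statistics with simulations. We show that, under a standard cryptographic assumption, no efficient method can achieve this on all graphs. We also show that the required number of observations is itself hard to determine.

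### 1.1 Related Works

Shah and Zaman [2] introduced the SI source detection problem, and Dong, Zhang and Tan [3] studied it with a given set of suspects. On trees, Khim and Loh [4] constructed confidence sets, and Rácz and Richey [5] studied multiple observations of adaptive diffusions. On general graphs, Dawkins, Li and Xu [6] obtained valid confidence sets by simulation. Kazemitabar and Amini [7] gave an exponential-time recursion for the likelihood and asked whether polynomial time is possible. See [8] for a recent survey.

The closest earlier results show NP-hardness of finding effectors [9], of computing infection probabilities [10], and of likelihood problems for a snapshot [11], in related spreading models. They concern worst-case evaluation or optimization. They do not limit the accuracy of a detector on snapshots that the process actually generates, and they do not address repeated observations.

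Our construction borrows several ideas:

- randomized encodings of polynomial maps [12, 13], secret sharing against probing [14], and pads on the edges of a graph [15];
- the reduction of noisy leakage to random probing [16];
- the parity symmetry of Cai–Fürer–Immerman gadgets [17];
- computation with arrival times [18] and the interpolation behind the Lovász extension [19].

We compare statistical experiments in the sense of Le Cam [20].

### 1.2 Our Contributions

(1) We prove an unconditional universality theorem. Every test between two constant-degree samplers is efficiently equivalent, up to small errors, to source detection with two suspects on a graph of maximum degree three.

(2) Assuming one-way functions in $\mathrm{NC}^1$, we obtain networks where the ML detector needs one snapshot and efficient detectors fail with any polynomial number. A version for approximate localization holds under the uniform prior on all nodes.

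(3) We reduce Statistical Difference for constant-degree maps to estimating the required number of observations, even within a factor $2^{N^c}$.

The main obstacle is the repetition itself. Infection times are built only from sums and minima of noisy delays, and polynomially many snapshots expose any inverse-polynomial leak in such a computation. We show that a race between long paths computes an average and hides the individual terms. An exact symmetry, combined with secret sharing, then makes the total leak exponentially small.

### 1.3 Organization

Section 2 gives the model. Sections 3 and 4 state the universality and hardness results. Section 5 describes the construction, Section 6 proves the results, and Section 7 concludes. The lemmas are proved in the appendix.

## 2. MODEL AND PRELIMINARIES

**Table 1: Key Terms and Symbols**

| Symbol | Definition |
|---|---|
| $N$ | number of nodes of the network $G$ |
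| $s_0,s_1$ | the two suspects |
| $G_n$ | snapshot of the first $n$ infected nodes |
| $\mathbf P_b$ | law of $G_n$ when the source is $s_b$ |
| $P_c(k)$ | optimal detection probability with $k$ snapshots |
| $d_{TV}$ | total variation distance |
| $\kappa$ | accuracy parameter |

### 2.1 Rumor Spreading Model

The network is a known, finite, connected, undirected graph $G$. Its edges carry independent exponential delays of mean one. The infection time of a node is the least total delay of a path from the source. As in [1], a snapshot is the set $G_n$ of the first $n$ infected nodes. We also consider the set infected by a fixed time $t$.

### 2.2 Detectors and Samplers

An *instance* is a tuple $(G,s_0,s_1,n)$. The source is $s_b$ for a uniform bit $b$, and the detector receives $k$ independent snapshots from that source. The ML detector is optimal, and it succeeds with probability
$$P_c(k)=\tfrac12+\tfrac12 d_{TV}(\mathbf P_0^{\otimes k},\mathbf P_1^{\otimes k}).$$

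A *sampler of degree $d$* is a map $f:\mathbb F_2^a\to\mathbb F_2^\ell$ whose coordinates are polynomials of degree at most $d$. We write $f(U)$ for its output on a uniform input. For two samplers, $P_c^f(k)$ denotes the optimal probability of guessing $b$ from $k$ independent samples of $f_b(U)$.

## 3. UNIVERSALITY

**THEOREM 1.** *Fix $d\ge1$. Given samplers $f_0,f_1:\mathbb F_2^a\to\mathbb F_2^\ell$ of degree $d$ and an integer $\kappa\ge2$, one can construct an instance $(G,s_0,s_1,n)$, with maximum degree three and girth at least $\kappa$, and algorithms* Sim *and* Dec*, such that for $b=0,1$:*

*(1) the law of $\mathrm{Sim}(f_b(U))$ is within total variation distance $2^{-\kappa}$ of $\mathbf P_b$;*

*(2) if $G_n\sim\mathbf P_b$, the law of $\mathrm{Dec}(G_n)$ is within total variation distance $1/\kappa$ of the law of $f_b(U)$.*

*Neither algorithm is given $b$. The construction and both algorithms run in time polynomial in $a+\ell+\kappa$. The same statements hold for the snapshot at a suitable fixed time $t$.*

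**COROLLARY 1.** *For this instance and every $k$,*
$$P_c^f(k)-k/\kappa\le P_c(k)\le P_c^f(k)+k2^{-\kappa}. \tag{1}$$
*Moreover, take any two distinct distributions on a finite set and any $\varepsilon>0$. There is an instance of maximum degree three whose $P_c(k)$ is within $\varepsilon$ of the optimal $k$-sample testing probability for these distributions, simultaneously for all $k\ge1$.*

**Remark:** Thus the detection curves of general graphs approximate those of arbitrary binary hypothesis tests. The exponentially small term in (1) is what allows us to treat numbers of snapshots far larger than the network.

The construction also gives an unconditional limit for methods based on infection frequencies or low-order correlations.

**COROLLARY 2.** *For some $c>0$ there are arbitrarily large networks of maximum degree three, with two suspects and an observation time $t$, with the following properties. One snapshot at time $t$ identifies the source with probability at least $1-N^{-c}$. For every set of at most $N^c$ nodes, the joint laws of their states under the two suspects are within total variation distance $2^{-N^c}$.*

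## 4. COMPUTATIONAL LIMITS

### 4.1 Detection with Many Observations

**Assumption A.** There is a one-way function, secure against polynomial-size circuits, that is computable in $\mathrm{NC}^1$, that is, by circuits of logarithmic depth and bounded fan-in.

This holds, for example, if factoring products of two random primes is hard for such circuits. By [21, 13], Assumption A yields a pseudorandom generator from $\lambda$ to $\lambda+1$ bits, secure against polynomial-size circuits, in which each output depends on a constant number of inputs.

**THEOREM 2.** *Under Assumption A, there are $c>0$ and an infinite family of instances, with maximum degree three and girth at least $N^c$, such that:*

*(1) $P_c(1)\ge1-N^{-c}$;*

*(2) for every polynomial $k(N)$, every polynomial-time detector given $k(N)$ independent snapshots succeeds with probability at most $\frac12+N^{-\omega(1)}$.*

**Remark:** Part (2) persists if each rumor is observed at any sizes at least $n$, even repeatedly, since the continuation of a snapshot can be simulated. Under Assumption A, the theorem also rules out polynomial-time evaluation of the likelihood, which was asked about in [7], even on typical snapshots.

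The next corollary uses the uniform prior of [1].

**COROLLARY 3.** *Under Assumption A, there are $c>0$ and an infinite family of networks of maximum degree three, with snapshot sizes $n$, such that the following holds when the source is uniform over all nodes. One snapshot locates the source within $O(\log N)$ hops with probability $1-o(1)$. Every polynomial-time detector with polynomially many snapshots errs by at least $N^c$ hops with probability at least $\frac12-o(1)$.*

### 4.2 The Required Number of Observations

In the Statistical Difference problem $\mathrm{SD}_d$, we are given two samplers of degree $d$. We must decide whether their output laws have distance at least $2/3$ or at most $1/3$.

**THEOREM 3.** *For each fixed $d$ there is $c>0$ such that $\mathrm{SD}_d$ reduces in polynomial time to the following promise problem. Given an instance of maximum degree three, decide whether*
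$$P_c(1)\ge0.9\qquad\text{or}\qquad P_c(k)\le0.6\ \text{ for all }k\le2^{N^c}.$$
*This promise problem belongs to the statistical zero-knowledge class* SZK.

**Remark:** For a suitable constant $d$, $\mathrm{SD}_d$ is hard for the logarithmic-space subclass $\mathrm{SZK}_L$, which contains graph isomorphism and quadratic residuosity [22]. On the other hand, a problem in SZK is not NP-hard unless the polynomial hierarchy collapses; see [23].

## 5. CONSTRUCTION AND DECODER

### 5.1 Splitting the Sampler into Gates

Arithmetic in this subsection is over $\mathbb F_2$. Let $K$ be the integer $(d+1)\kappa^2+1$. Write each input $x_i$ as a sum of $K$ independent uniform *shares*. To share $b$, put $r_0=b$, take independent uniform $r_1,\dots,r_{K-1}$, and define
$$c_i=r_{i-1}+r_i\quad(i<K),\qquad c_K=r_{K-1}.$$
The shares $c_1,\dots,c_K$ are uniform subject to having sum $b$.

Substitute these sums into $f_b(x)=f_0(x)+b\,(f_0(x)+f_1(x))$ and expand. Each output coordinate becomes a sum of polynomially many monomials. Each monomial contains at most $d$ shares of $x$ and at most one share of $b$.

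For each output coordinate, place its monomials on the vertices of a square grid of side greater than $\kappa$, padding with zeros. A grid vertex $g$ is a *gate*, and its monomial is $\mu_g$. Put an independent uniform *pad* $\rho_e$ on every grid edge. The output of $g$ is
$$o_g=\mu_g+\sum_{e\ni g}\rho_e .$$

The *arguments* of $g$ are the shares in $\mu_g$ and the pads at $g$. The *bits* of the construction are the $r_i$, the shares of $x$, and the pads. Let $w$ be their vector of values. All bits except $r_0=b$ are independent and uniform.

A gate reads at most $d+6$ bits, and we write $g(\chi)$ for its output when these have values $\chi$. The arguments determine $\chi$, except that an argument $c_i$ with $i<K$ determines $(r_{i-1},r_i)$ only up to flipping both.

### 5.2 The Network

Let $q$ be the number of gates plus the number of bits. With a sufficiently large integer $C=C(d)$, set
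$$D=2(d+6),\quad u=C\kappa q,\quad X=u^{5D},\quad \eta=X^4/u,\quad H=8u^2,\quad M=X^{30},\quad S=X^{36}.$$

A *wire* of length $m$ is a path with $m$ edges, so its delay is $\mathrm{Gamma}(m,1)$. A *splitter* is a balanced binary tree entered at its root and left at its leaves. A *merger* is such a tree used in reverse. Successive parts are joined by single edges.

**Input stage.** Join $s_0$ and $s_1$ to a hub by wires of length $uX^4$. The hub feeds a splitter with one leaf for a clock and one leaf for each bit $v\ne r_0$.

- The leaf of $v$ feeds two wires of length $X^8$. Their far ends are the *rails* $(v,0)$ and $(v,1)$.
- The clock leaf feeds one wire of length $X^8$, ending at the *clock rail*.
- Each $s_\beta$ feeds one wire of length $X^8$, ending at the rail $(r_0,\beta)$.

Every rail feeds an identical splitter with one leaf, called a *port*, for each gate. A bit will be encoded by which of its two rails is infected first.

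**Lists.** Let a gate $g$ read the set of bits $B$, and index their rails by $i\in I=B\times\{0,1\}$. For $h\in\{0,\dots,H\}^I$, put $F(h)=0$ if $h_{v,0}=h_{v,1}$ for some $v\in B$. Otherwise put $F(h)=(-1)^{g(\chi)}$, where $\chi_v$ indexes the smaller of $h_{v,0},h_{v,1}$. Möbius inversion gives integers $\gamma_h$ with
$$F(h)=\sum_{h'\le h}\gamma_{h'},\qquad |\gamma_h|\le2^D.$$
For rail times $z_i$, clock time $z_*$ and $\epsilon\in\{0,1\}$, define
$$a_{h,\epsilon}=20uX^4+\min\Big\{z_*+\epsilon\eta,\ \min_{i\in I}\big[z_i+\eta(H/2-h_i+1)\big]\Big\}. \tag{2}$$
Form two lists, labeled $+$ and $-$. If $\gamma_h>0$, put $\gamma_h$ copies of $a_{h,1}$ in list $+$ and $\gamma_h$ copies of $a_{h,0}$ in list $-$. If $\gamma_h<0$, use $|\gamma_h|$ copies and exchange the lists.

**Half-gate.** A half-gate has an input splitter for each rail in $I$ and one for the clock. Each list entry is realized by its own wires from these splitters into a merger. The wire lengths are the constants added to $z_*$ and $z_i$ in (2), so they lie in $[16uX^4,25uX^4]$.

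One further entry, the *mask*, belongs to both lists. It is a wire of length $X^{10}$ from the clock splitter. Its value is $z_*$ plus the delay of that wire.

Each list has $M$ *races*. Through a splitter, every entry feeds a separate wire of length $S$ to each race of each list containing it. The wires of a race end in a merger.

**Gate.** A gate consists of two copies of its half-gate, both fed by its ports. If $\mu_g$ contains $c_i$ with $i<K$, then in the second copy the two rails of $r_{i-1}$ are exchanged, and so are the two rails of $r_i$. For each race, the mergers of the two copies feed a common node, its *finish*. Counting both copies, each race has $J$ competitors, where
$$J=2\Big(1+\sum_h|\gamma_h|\Big)\le u^{3D}.$$

**Tails.** The graph built so far is the *core*. Let $P$ be the number of finishes, and put $n'=3X^{19}P$. Attach to each finish a *tail*, which is a path of $n'$ new nodes. Set
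$$n=|\text{core}|+n',\qquad t=S+X^{19}.$$

The graph has maximum degree three and $N=u^{O(1)}$ nodes. Deleting the wires leaves a forest, so every cycle contains a whole wire and the girth is at least $\kappa$.

**Algorithm 1 (Dec).** For each gate, estimate $o_g=0$ if its $-$ tails hold more infected nodes than its $+$ tails, and $o_g=1$ otherwise. For each grid, output the sum of these estimates modulo two.

## 6. PROOFS

Implicit constants depend only on $d$. We call a quantity *negligible* if it is at most $u^{O(1)}e^{-u/4}$. For large $C$, the negligible errors below total less than $2^{-\kappa-2}$.

### 6.1 Lemmas

**LEMMA 1.** *(1) Given $b$ and all shares, the vector $o$ of gate outputs is uniform among the vectors whose grid sums equal $f_b(x)$.*

*(2) Let $\mathcal L$ be a set of at most $\kappa$ gates. The conditional law of their arguments given $(b,x,o)$ depends only on $(\mathcal L,o)$, and it can be sampled in polynomial time.*

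Call the delays on a part of the core *regular* if every wire of length $m$ has delay within $\sqrt{um}$ of $m$, and every other edge has delay at most $u$. Orient the input stage away from the source, and everything else toward the tails. The *forward time* of a node is its least delay along oriented paths. Let $Y$ be the vector of forward times of the finishes.

Define a random set $\Psi(Y)$ as follows. Take the whole core and the first $\mathrm{Poisson}((t-Y_j)_+)$ nodes of each tail $j$, independently. For the time-$t$ version, stop here. For the size-$n$ version, extend uniformly chosen tails one node at a time until the set has $n$ nodes. If the Poisson counts total more than $n'$, define $\Psi(Y)$ arbitrarily.

**LEMMA 2.** *Except with negligible probability, the core is regular. In that case $0\le t-Y_j\le2X^{19}$ for all $j$. The law of the snapshot is within negligible distance of the law of $\Psi(Y)$.*

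The *flip* of a bit $v\ne r_0$ exchanges the delays on its two rail wires and on the splitters that follow them. The flip of $r_0$ does the same for the two branches of the hub that contain $s_0$ and $s_1$.

**LEMMA 3.** *The delays of the input stage can be generated by drawing a configuration $\zeta$, independent of $w$ and with a law not depending on $b$, and then flipping every $v$ with $w_v=1$. Moreover:*

*(1) If $\zeta$ is regular, all forward rail times lie in $[X^8-uX^4,X^8+3uX^4]$, and rail $(v,w_v)$ precedes the other rail of $v$.*

*(2) Except with probability $2q/u$ plus a negligible term, the two rail times of every bit differ by at least $\eta$.*

*(3) Given $(\zeta,w)$, the forward finish times of different gates are independent. For each gate, their law depends on $w$ only through the arguments of that gate.*

**LEMMA 4.** *Fix a regular $\zeta$ and a gate $g$. For each value $\chi$ of its bits there is a random vector with density $p_\chi$, relative to a common measure, that can be sampled and evaluated efficiently. A map not depending on $\chi$ turns this vector into the forward finish times of $g$. Moreover:*

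*(1) If $g(\chi)=g(\chi')$, then $d_{TV}(p_\chi,p_{\chi'})\le u^{-3}$.*

*(2) Suppose the two rail times of every bit differ by at least $\eta$. Let $\bar Y^\pm$ be the average finish time of the $\pm$ races. Then $(-1)^{g(\chi)}(\bar Y^+-\bar Y^-)\ge1$ with probability at least $1-u^{-2}$.*

### 6.2 Theorem 1

**a. The simulator.** Given $\zeta$ and $o$, define for each gate
$$m_g=(1-u^{-2})\min\{p_\chi:\ g(\chi)=o_g\}.$$
The minimum is over at most $2^D$ densities. By Lemma 4(1), $m_g$ has total mass at least $1-2u^{-2}$.

**Algorithm 2 (Sim), on input $y$.**

1. Draw $o$ uniformly subject to having grid sums $y$. Draw $\zeta$, and abort if it is not regular.
2. For each gate, fix any $\chi^*$ with $g(\chi^*)=o_g$. Draw from $p_{\chi^*}$ and keep the draw with probability $m_g/p_{\chi^*}$. Let $\mathcal L$ be the set of gates whose draw was not kept. Abort if $|\mathcal L|>\kappa$.
3. Draw the arguments of the gates in $\mathcal L$ by Lemma 1(2).
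4. For each $g\in\mathcal L$, take any $\chi$ consistent with its arguments. Draw repeatedly from $p_\chi$, keeping a draw with probability $1-m_g/p_\chi$, until one is kept. Abort after $u^3$ attempts.
5. Read $Y$ from the kept draws, and output $\Psi(Y)$.

To prove correctness, we generate the true forward times in an equivalent order. Draw $w$ and $\zeta$, compute $o$, and suppose that $\zeta$ is regular. For each gate, with its true bits $\chi$, use the decomposition
$$p_\chi=m_g+(p_\chi-m_g).$$
That is, independently put $g$ in a set $\mathcal L$ with probability $1-\int m_g$. Draw from the normalized second term if $g\in\mathcal L$, and from the normalized first term otherwise.

By Lemma 1(1), the law of $o$ given $y=f_b(x)$ is the one in Step 1. Step 2 produces $\mathcal L$ and the draws outside $\mathcal L$ with the correct law.

Given $(o,\zeta)$, these choices are independent of $w$, and $\zeta$ is itself independent of $w$. So when $|\mathcal L|\le\kappa$, Step 3 uses the correct conditional law of the arguments.

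By Lemma 3(3), the image of $p_\chi-m_g$ on finish times is the same for all $\chi$ consistent with those arguments. Step 4 is rejection sampling from this measure. Hence the simulator is exact apart from its aborts.

Each attempt in Step 4 succeeds with probability at least $u^{-2}$. The aborts in Steps 1 and 4 therefore have negligible probability. For Step 2,
$$\Pr(|\mathcal L|>\kappa)\le(2qu^{-2})^{\kappa+1}\le2^{-\kappa-1}.$$

It remains to account for finite precision. The densities, given in the proof of Lemma 4, are sums and products of Gamma densities evaluated at piecewise linear functions of the sampled variables. Except with negligible probability, these variables are at most $u^{O(1)}$ and the denominators above are at least $2^{-u^{O(1)}}$. Each decision compares such a ratio with an independent uniform variable. Working with $u^{O(1)}$ bits therefore changes the output with negligible probability. Together with Lemma 2, this proves part (1).

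**b. The decoder.** By Lemma 2, we may apply Dec to $\Psi(Y)$. For a gate, let $\Delta$ be the number of infected nodes in its $-$ tails minus the number in its $+$ tails, divided by $M$. Here we use the untruncated Poisson counts, which changes $\Delta$ only with negligible probability.

Condition on $Y$ with $0\le t-Y_j\le2X^{19}$ for all $j$. Then $\Delta$ has mean $\bar Y^+-\bar Y^-$. The Poisson counts contribute at most $4X^{19}/M$ to its variance. Each of the at most $n'$ further nodes adds $1/M$ or $-1/M$ with probability $M/P$ each, so these nodes contribute at most $6X^{19}/M$. By Chebyshev's inequality,
$$\Pr\big(|\Delta-(\bar Y^+-\bar Y^-)|\ge1\big)\le10X^{-11}.$$

By Lemmas 3(2) and 4(2), all gate outputs are therefore recovered except with probability at most
$$2q/u+q(u^{-2}+10X^{-11})+\text{negligible}\le1/\kappa.$$
Their grid sums are $f_b(x)$, which proves part (2). Both arguments apply to the time-$t$ version of $\Psi$ as well. ∎

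### 6.3 Corollaries 1 and 2

Applying Dec or Sim to each of the $k$ observations gives (1).

Given two distinct distributions, choose $k_0$ such that their $k_0$-sample testing probability is at least $1-\varepsilon/2$. Approximate each within $\varepsilon/(4k_0)$ by a distribution with dyadic probabilities. Such a distribution is the output of a Boolean map, and hence of a sampler of some degree. Apply Theorem 1 with $\kappa\ge4k_0/\varepsilon$. The two curves differ by at most $\varepsilon/2$ for $k\le k_0$. By monotonicity, both lie in $[1-\varepsilon,1]$ for $k>k_0$. This proves Corollary 1.

For Corollary 2, take the constant samplers $f_b\equiv b$, so that $N=\kappa^{O(1)}$. Dec finds $b$ with probability at least $1-1/\kappa$.

In the time-$t$ version of $\Psi(Y)$, the states of any $\kappa$ nodes involve at most $\kappa$ gates, apart from a negligible event. The arguments of these gates include fewer than $K$ shares, so their joint law does not depend on $b$. By Lemmas 2 and 3(3), the two laws of these states are within $2^{-\kappa}$. Choose $c$ with $N^c\le\kappa$. ∎

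### 6.4 Theorem 2 and Corollary 3

Take the generator from Section 4.1, which has constant degree. Let $f_0$ output $\lambda$ independent values of it, and let $f_1$ output $\lambda(\lambda+1)$ uniform bits. Apply Theorem 1 with $\kappa=\lambda$. Then $\lambda\le N\le\lambda^{O(1)}$, and the girth is at least $\lambda$.

The range of $f_0$ has uniform measure at most $2^{-\lambda}$. By (1),
$$P_c(1)\ge1-2^{-\lambda}-1/\lambda,$$
which gives part (1) for small $c$.

Suppose a polynomial-time detector with $k=N^{O(1)}$ snapshots succeeds with probability $\frac12+\delta$. Composing it with Sim gives a polynomial-size test that guesses $b$ from $k$ samples of $f_b(U)$ with probability at least $\frac12+\delta-k2^{-\lambda}$. A hybrid argument over the $k\lambda$ generator outputs then distinguishes one output from uniform with advantage at least
$$2(\delta-k2^{-\lambda})/(k\lambda).$$
Pseudorandomness forces $\delta\le N^{-\omega(1)}$. This proves Theorem 2.

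For Corollary 3, note that each suspect has degree two. Attach to each an identical complete binary tree with $\Theta(N^2)$ nodes, and increase $n$ by the number of added nodes. A uniform source lies in one of these trees with probability $1-o(1)$, and the two trees are equally likely.

Suppose it lies in the tree at $s_b$, and measure time from the infection of $s_b$. The process on the original graph is then the spreading from $s_b$. Except with negligible probability, both trees are fully infected by time $4uX^4$, before any finish is reached. So the snapshot consists of both trees together with a sample of $\mathbf P_b$, up to negligible error.

The ML guess of $s_b$ is therefore within $O(\log N)$ hops of the source with probability $1-o(1)$. The trees are more than $2uX^4$ hops apart, so any estimate within $uX^4$ hops of the source reveals $b$. Since $uX^4$ is at least a fixed power of the new number of nodes, Theorem 2(2) completes the proof. ∎

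### 6.5 Theorem 3

The polarization lemma of Sahai and Vadhan [23] transforms a pair of samplers in time polynomial in their size and $\kappa$. A distance of at least $2/3$ becomes at least $1-2^{-\kappa}$, and a distance of at most $1/3$ becomes at most $2^{-\kappa}$.

The transformation consists of an XOR step, a direct product, and a second XOR step. An XOR step chooses uniform bits $b_i$ with sum $b$ and outputs independent samples of the $f_{b_i}(U)$. This raises the degree by at most one. A direct product preserves the degree. So the new samplers have degree at most $d+2$.

Let $\kappa$ be the input length, padded to be large, and apply Theorem 1 to the new samplers. Then $N\le\kappa^{O(1)}$. By (1), in the first case $P_c(1)\ge0.9$. In the second case $P_c(k)\le\frac12+2k2^{-\kappa}$, which is at most $0.6$ for $k\le2^{\kappa/2}$. Choose $c$ with $N^c\le\kappa/2$.

Finally, $G_n$ is generated by repeatedly infecting across a uniformly chosen boundary edge. So each $\mathbf P_b$ is sampled within distance $0.01$ by a polynomial-size circuit. The two cases of the promise give $d_{TV}(\mathbf P_0,\mathbf P_1)\ge0.8$ and $d_{TV}(\mathbf P_0,\mathbf P_1)\le0.2$. This is a reduction to Statistical Difference for circuits, which is in SZK [23]. ∎

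## 7. CONCLUSION

Source detection with two suspects on graphs of maximum degree three reproduces arbitrary tests between constant-degree samplers. Under Assumption A, no polynomial number of observations lets an efficient detector match on all graphs what the ML detector achieves with one. A general guarantee of the kind known for regular trees must therefore use more structure than bounded degree or large girth.

Our networks are built for the purpose. Their size is a polynomial of very high degree, and the proof uses exact symmetries of the rates. We make no hardness claim for planar graphs, random graphs or perturbed rates, which are natural cases to study next.

## APPENDIX

### Proof of Lemma 1

On a connected graph, the linear map $\rho\mapsto(\sum_{e\ni g}\rho_e)_g$ is onto the vectors with sum zero. This gives (1). In particular, $o$ is independent of the shares given $(b,x)$.

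For (2), let $\mathcal B$ be the set of gates whose row and column both meet $\mathcal L$. Then $\mathcal L\subseteq\mathcal B$ and $|\mathcal B|\le\kappa^2$. The monomials in $\mathcal B$ contain fewer than $K$ shares. Given $(b,x,o)$, these shares are therefore independent and uniform, and we sample them first.

Delete all grid edges incident to $\mathcal L$. Each grid has a row and a column that avoid $\mathcal L$. Hence all its gates outside $\mathcal B$ lie in one *main* component.

Given $o$ and all shares, the pads are uniform on the solutions of the gate equations. An assignment to the deleted pads extends to a solution exactly when every component $A$ satisfies
$$\sum_{g\in A}\Big(o_g+\mu_g+\sum_{e\ni g,\ e\text{ deleted}}\rho_e\Big)=0.$$
All such assignments have the same number of extensions.

Within a grid, the sum of these equations holds automatically, so we may omit the equation of the main component. The remaining equations involve only $o$, the deleted pads, and the shares already sampled. A uniform solution is found by linear algebra. ∎

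### Proof of Lemma 2

Chernoff's bound gives $\Pr(|\mathrm{Gamma}(m,1)-m|>\sqrt{um})\le2e^{-u/4}$ for $m\ge u$. By a union bound, the core is regular except with negligible probability. Assume that it is regular.

An oriented path in the core has $O(\log X)\le u$ edges outside wires, and these contribute delay at most $u^2$. Adding the wire delays shows that every forward rail time lies in
$$[X^8-uX^4,\ X^8+3uX^4]. \tag{3}$$

We check in three steps that backward transmission does not affect the finishes.

First, the input stage and the input splitters of the half-gates form a tree. All its nodes are reached within that tree by time $X^8+4uX^4$. A path that leaves this tree and returns has passed a rail and crossed a wire of length at least $16uX^4$. It returns after time $X^8+14uX^4$. So infection times on this tree equal forward times.

Second, the mergers and splitters of the list entries have forward times at most $2X^{10}$, which is less than the delay of any race wire. So shortest paths to them use no race wire, and the start of every race wire is infected at its forward time.

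Third, a shortest path to a finish makes its last entry into the mergers of that race through a race wire. So each finish is infected at its forward time.

Every core node has forward time at most $2X^{10}+S+\sqrt u\,X^{18}+u^2\le t$, so the whole core is infected at time $t$. Also $Y_j\ge S-\sqrt u\,X^{18}$, which gives $t-Y_j\le2X^{19}$.

Given the core delays, the tails advance as independent Poisson processes of rate one, started at the times $Y_j$. Their total count at time $t$ has mean at most $2n'/3$, so it exceeds $n'$ with negligible probability. After time $t$, each new infection extends a uniformly chosen tail until $n$ nodes are infected. This is the description of $\Psi(Y)$. ∎

### Proof of Lemma 3

Draw independent delays on the input stage. For each $v\ne r_0$, apply its flip if needed so that rail $(v,0)$ is reached first. Call the result $\zeta$. The flips act on disjoint sets of edges and preserve the product law. So applying independent uniform flips for $v\ne r_0$, and flipping $r_0$ when $b=1$, restores that law.

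With source $s_b$, the forward times at rail $(v,\beta)$ and its ports are those that $\zeta$ gives, with source $s_0$, at rail $(v,\beta+w_v)$ and its ports.

The range in (1) is (3). For regular $\zeta$ and source $s_0$, rail $(r_0,0)$ precedes rail $(r_0,1)$ by at least
$$2uX^4-2uX^2-2\sqrt u\,X^4-u^2>\eta.$$
This completes (1).

The density of $\mathrm{Gamma}(m,1)$ is at most $m^{-1/2}$. So for $v\ne r_0$, the two rail times are within $\eta$ of each other with probability at most $2\eta/X^4=2/u$. A union bound gives (2).

For (3), the forward finish times of a gate are a function of its port times and its own delays. This gives independence. Flipping both $r_{i-1}$ and $r_i$ in a gate with argument $c_i$, $i<K$, exchanges the inputs of its two half-gates. These are identical and enter every finish symmetrically, so the law of the finish times is exactly unchanged. ∎

### Proof of Lemma 4

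**Step 1: the list averages encode the output.** Let $z_i$ and $z_*$ be the forward rail times, and put $\tau_i=(z_i-z_*)/\eta+H/2$. By (3), $\tau_i\in[0,H]$. From (2),
$$\frac{a_{h,1}-a_{h,0}}{\eta}=\min\Big\{1,\max\big\{0,\min_i(\tau_i-h_i+1)\big\}\Big\}=\int_0^1\mathbf 1\{\lfloor\tau_i+\sigma\rfloor\ge h_i\ \text{for all } i\}\,d\sigma .$$
Multiply by $\gamma_h$ and sum over $h$. The mask cancels, so in the first half-gate the sum of list $+$ minus the sum of list $-$ equals
$$\eta\int_0^1F\big((\lfloor\tau_i+\sigma\rfloor)_i\big)\,d\sigma=\eta\,\theta\,(-1)^{g(\chi)}.$$
Here $\theta$ is the measure of those $\sigma$ for which the two rounded rail times of every bit in $B$ differ. The equality holds because rounding never reverses an order.

The number $\theta$ is unchanged by flips, so it depends on $\zeta$ but not on $\chi$. It equals one under the hypothesis of (2). The second half-gate gives the same difference. Hence the averages $\alpha^\pm$ of the $J$ entries of each sign satisfy
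$$\alpha^+-\alpha^-=2\eta\,\theta\,(-1)^{g(\chi)}/J. \tag{4}$$

**Step 2: the densities.** Let $R$ be the delay of the first mask wire. Let $\omega$ collect all delays of the gate other than those of this wire and the race wires. In race $m$, competitor $j$ reaches the finish at time
$$V_{j,m}=a_j+e_{j,m}+\xi_{j,m}.$$
Here $a_j$ is its list entry, the $\xi_{j,m}$ are independent $\mathrm{Gamma}(S,1)$ variables, and $e_{j,m}$ is determined by $(\zeta,\chi,\omega)$. The finish time is $\min_jV_{j,m}$. When $\omega$ and $R$ are regular,
$$|e_{j,m}|\le5uX^2+u^2\le6uX^2,\qquad 0\le a_j\le2X^{10}.$$

In each race, rotate the $J$ coordinates by an independent uniform cyclic shift, and call the resulting array $\tilde V$. This preserves the minima. Let $p_\chi$ be the density of $(\omega,\alpha^-,\tilde V)$, relative to the law of $\omega$ times Lebesgue measure.

We have $J\alpha^-=R+A_\chi$, where $A_\chi$ is determined by $(\zeta,\chi,\omega)$. So $p_\chi$ is a shifted and scaled Gamma density in $\alpha^-$, multiplied over the races by an average of $J$ products of shifted Gamma densities. It can be sampled and evaluated efficiently.

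**Step 3: a race reveals only the average.** Define $p_\chi^*$ by keeping the law of $(\omega,\alpha^-)$ and making the entries of $\tilde V$ conditionally independent, with law $\mathcal N(\alpha^\pm+S,S)$ in the $\pm$ races. Condition on regular $\omega$ and $R$. We pass from $p_\chi$ to $p^*_\chi$ by three replacements.

*(i) Replace each $\xi_{j,m}$ by $\mathcal N(S,S)$.* The two laws have the same mean and variance. With $\psi=\Gamma'/\Gamma$, their relative entropy is therefore
$$\tfrac12\ln(2\pi eS)-\big[S+\ln\Gamma(S)+(1-S)\psi(S)\big]=O(1/S),$$
by Stirling's formula. The total over all competitors is $O(MJ/S)=O(JX^{-6})$.

*(ii) Remove the $e_{j,m}$.* This shifts Gaussian variables, at a total relative entropy of at most
$$2MJ\,\frac{(6uX^2)^2}{2S}=36Ju^2X^{-2}.$$

*(iii) Replace the $a_j$ by their average.* In a race, let $\mathbf v=(a_j-\alpha^\pm)_j$. Its coordinates sum to zero, and $\|\mathbf v\|^2\le4JX^{20}\le S$. Let $\pi,\pi'$ be independent uniform rotations. The chi-square divergence of the rotated Gaussian mixture from the Gaussian with constant mean is
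$$\mathbb E\exp\big(\langle\pi\mathbf v,\pi'\mathbf v\rangle/S\big)-1\le\|\mathbf v\|^4/S^2\le16J^2X^{-32}.$$
We used $\mathbb E\,\pi\mathbf v=0$ and $e^s\le1+s+s^2$ for $|s|\le1$. Relative entropy is at most chi-square divergence, so the total over the $2M$ races is at most $32J^2X^{-2}$.

Applying Pinsker's inequality to each replacement, and adding the negligible probability of irregularity, gives
$$d_{TV}(p_\chi,p^*_\chi)=O(Ju/X). \tag{5}$$

**Step 4: the mask hides the common level.** By (3), changing $\chi$ moves each entry (2) by at most $4uX^4$. Hence $|A_\chi-A_{\chi'}|\le4JuX^4$. The density of $R$ is unimodal and at most $X^{-5}$, so a shift by $s$ changes its law by at most $|s|X^{-5}$ in total variation. The laws of $(\omega,\alpha^-)$ under $\chi$ and $\chi'$ are thus within $4Ju/X$.

If $g(\chi)=g(\chi')$, then (4) shows that $p^*_\chi$ and $p^*_{\chi'}$ give $\tilde V$ the same conditional law. Together with (5),
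$$d_{TV}(p_\chi,p_{\chi'})=O(Ju/X)\le u^{-3}.$$
This proves (1).

**Step 5: the output is readable.** Assume the hypothesis of (2), so that $\theta=1$. Under $p^*_\chi$, each finish time is $\alpha^\pm+S$ plus an independent minimum of $J$ centered Gaussians of variance $S$. Such a minimum has second moment at most $JS$.

By (4), $(-1)^{g(\chi)}(\bar Y^+-\bar Y^-)$ has mean $2\eta/J$ and variance at most $2JS/M=2JX^6$. By Chebyshev's inequality, it is at least $\eta/J\ge1$ except with probability $2J^3u^2/X^2\le u^{-3}$. Adding the error (5) proves (2). ∎
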